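\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\supp}{supp}
\newcommand{\net}{\mathcal N}
\newcommand{\states}{\mathcal T}
\newcommand{\bx}{\boldsymbol x}

\title{A Short Proof of Social Learning in Series-Parallel Routing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Macault, Scarsini, and Tomala studied a routing game that is repeated with
i.i.d.\ demand and whose costs depend on one of finitely many unknown states.
We give a short, self-contained proof of their learning theorem for
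series-parallel networks with costs that diverge at capacity. A single
induction, which reduces the network to one edge, replaces the sensitivity
analysis of equilibria. The theorem is incorrect as first published, and the
proof shows which restrictions it needs. When the demand has full support, the
state is learned, provided that components joined in series have equal
capacities, as they do when all capacities are infinite. If the costs of all
edges are observed, the complete-information loads are learned on the support
of the demand, whatever the capacities. If only used edges are observed, this
holds under the capacity condition when the positive part of the support is an
interval extending to the network capacity. Counterexamples show that neither
the capacity condition nor the interval condition can be dropped.
\end{abstract}

\maketitle

\section{Introduction}

A navigation service knows only the travel times that its users have
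experienced, and no user takes a slow road just to measure it. Can day-to-day
variation in traffic do the exploring instead? \citet{MST22} formalized this
question as a routing game played by successive generations of random size.
They speak of \emph{strong learning} when the public belief identifies the
state of the network, and of \emph{weak learning} when traffic is eventually
routed as it would be if the state were known.

Their main result, Theorem~6, concerns series-parallel networks in which each
edge cost tends to infinity at the capacity of the edge. It makes two
assertions:
\begin{enumerate}[(A)]
\item if the demand has full support, there is strong learning;
\item if the demand can come arbitrarily close to the network capacity, there
is weak learning.
\end{enumerate}
The theorem cannot be proved literally as stated, and its authors have
acknowledged in a corrigendum that it is incorrect \citep{MST23}. Our aim is a
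simpler proof that loses none of the generality that the theorem can have.

\subsection{Our contribution}

The proof has two steps. First, a series-parallel network behaves like a single
edge: cost functions add in series, and their inverses add in parallel. This
writes each equilibrium load as an explicit composition of continuous monotone
maps, so that its existence, continuity, monotonicity, and range are obtained
together. Second, the belief stops changing after finitely many periods, and
the later demands are dense in their support. Both forms of learning follow
from this fact. No result on equilibria is imported.

We prove (A) when components joined in series have equal capacities. This
covers series-parallel networks with infinite edge capacities, and parallel
edges with arbitrary capacities. On every other series-parallel network we show
that (A) fails for some costs, and we recover it under a stronger
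identifiability condition.

Assertion (B) depends on what is observed. In the formal model of
\citet[eq.~(3.1)]{MST22}, the history records the cost of every edge. In that
model we prove (B) with no added hypothesis. In their introduction and
examples, only the costs of used edges are revealed. We then prove (B), under
the capacity condition, when the support of the demand has no gap between two
positive values. For every support with such a gap, (B) fails on two parallel
edges.

\subsection{Literature review}

The model is that of \citet{MST22}. So are the plan of showing that a varying
demand drives each edge through all its loads, and the remark that beliefs
change only finitely often. Their proof takes the continuity of equilibria from
\citet[Proposition~3.1]{CDS21}, who derived it from a dual convex program and
Berge's maximum theorem; an earlier continuity result is due to \citet{Hal78}.
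It takes monotonicity from a series-parallel induction in the same paper
\citep[Proposition~3.10]{CDS21}, and then argues separately that loads are
unbounded. Lemma~\ref{le:reduction} below replaces all three ingredients. Its
induction follows the same decomposition as that of \citet{CDS21}, but it
produces continuity along the way and keeps track of capacities. The rule of
adding functions in series and inverses in parallel is classical for nonlinear
resistors \citep[Chapter~2]{CDK87}.

\citet{WA19} studied learning with constant demand and noisy costs. They showed
that limit beliefs are correct on used edges, and that the complete-information
equilibrium is reached when all edges are used or free-flow costs are known.
The last step of our proof of weak learning uses the same idea.

\citet{MST23} corrected Theorem~6 and one of the lemmas. We have had access
only to the abstract of that corrigendum. Our comparison is therefore with the
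original proof, and we claim no priority for the corrected hypotheses. We do
not revisit the converse theorem of \citet{MST22} on networks that are not
series-parallel.

\subsection{Outline of the paper}

Sections~\ref{se:static} and~\ref{se:dynamic} recall the static and the dynamic
model. Section~\ref{se:learning} states the results and Section~\ref{se:proofs}
proves them. Section~\ref{se:remarks} adds two comments on weak learning.

\section{Routing games with unknown state}\label{se:static}

A network $\net$ is a finite directed multigraph with an origin and a
destination. By a path we mean a path from the former to the latter. Edge $e$
has capacity $\gamma_e\in(0,\infty]$. A cut is a set of edges that meets every
path, and the capacity $\gamma$ of $\net$ is the least total capacity of a cut.

Call a function $[0,\kappa)\to\mathbb R_+$ \emph{admissible} if it is
continuous, strictly increasing, and tends to $+\infty$ at $\kappa$. Each edge
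has an admissible cost function $c_e$ on $[0,\gamma_e)$. A flow for the demand
$d\in[0,\gamma)$ gives masses $y_r\ge0$, with sum $d$, to the paths $r$, in
such a way that each load $x_e=\sum_{r\ni e}y_r$ is less than $\gamma_e$. Path
$r$ then costs $\sum_{e\in r}c_e(x_e)$.

\begin{definition}
A flow is a \emph{(Wardrop) equilibrium} if only cheapest paths have positive
mass.
\end{definition}

Equilibrium loads are unique, by the following standard argument. If $\bx$ and
$\bx'$ are equilibrium loads for the same demand, then
$\sum_e c_e(x_e)(x_e-x'_e)\le0$, and likewise with $\bx$ and $\bx'$ exchanged.
Adding gives $\sum_e(c_e(x_e)-c_e(x'_e))(x_e-x'_e)\le0$, so $\bx=\bx'$. On the
networks that we consider, existence is part of Lemma~\ref{le:reduction}.

Now let the costs depend on a random state $\Theta$, drawn from a finite set
$\states$ according to a prior $\mu$. Discarding null states, we take $\mu$ to
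have full support. Every $c_e(\cdot,\theta)$ is admissible, and states are
\emph{identifiable}: any two of them have different cost functions on some
edge. For a belief $\nu$ on $\states$, the expected costs
$\sum_\theta\nu(\theta)c_e(\cdot,\theta)$ are again admissible. We write
$\bx^*(d,\nu)$ for their equilibrium load.

\section{Dynamic routing games}\label{se:dynamic}

The demands $D^1,D^2,\dots$ are i.i.d.\ copies of a random variable $D$ with
values in $[0,\gamma)$, and are independent of $\Theta$. The support
$\supp(D)$ is taken relative to $[0,\gamma)$. In period $t$, the public belief
$\mu^t$ is the conditional law of $\Theta$ given the past observations, and the
load is $\bx^t=\bx^*(D^t,\mu^t)$. Demand and load are observed. Under
\emph{full monitoring} the cost $c_e(x_e^t,\Theta)$ is observed on every edge.
Under \emph{partial monitoring} it is observed only where $x^t_e>0$.

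Let $S^t$ be the set of states that agree with all the costs observed before
period $t$. Given the demands, these are exactly the states that generate the
same history as $\Theta$. Since the demands are independent of $\Theta$, we
have $\mu^t=\mu(\,\cdot\mid S^t)$. The finite sets $S^t$ are nonincreasing and
contain $\Theta$, so they equal a set $S$ from some finite random time $\tau$
onward. Put $\mu^\infty=\mu(\,\cdot\mid S)$, and let $\delta_\theta$ be the
point mass at $\theta$.

\begin{definition}\label{de:learning}
There is \emph{strong learning} if $\mu^\infty=\delta_\Theta$ almost surely.
There is \emph{weak learning} if, almost surely,
$\bx^*(d,\mu^\infty)=\bx^*(d,\delta_\Theta)$ for all $d\in\supp(D)$.
\end{definition}

\citet{MST22} leave the range of $d$ implicit. Their Example~4 shows that the
support is meant: weak learning is said to hold there, although the two loads
differ at demands outside the support. See also Section~\ref{suse:outside}.

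\section{Learning in series-parallel networks}\label{se:learning}

\begin{definition}
A network is \emph{series-parallel} (SP) if it is a single edge or is built
from two SP networks, either in series, by identifying the destination of one
with the origin of the other, or in parallel, by identifying the two origins
and the two destinations. An edge is \emph{throttled} if, at some series step
of the construction, it lies in the component of strictly larger capacity.
\end{definition}

By Lemma~\ref{le:reduction}, the throttled edges do not depend on the
construction chosen. There are none exactly when components joined in series
always have equal capacities. In that case, and in particular when every
$\gamma_e$ is infinite, the conditions on edges in the next theorem hold
automatically.

\begin{theorem}\label{th:learning}
Consider a dynamic routing game with admissible costs on an SP network.
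\begin{enumerate}[\upshape(a)]
\item Under either monitoring, there is strong learning if
$\supp(D)=[0,\gamma)$ and any two states have different cost functions on some
unthrottled edge.
\item Under full monitoring, there is weak learning for every distribution of
$D$.
\item Under partial monitoring, there is weak learning if
$\supp(D)\setminus\{0\}$ is an interval with supremum $\gamma$ and the costs of
throttled edges do not depend on the state.
\end{enumerate}
\end{theorem}

The second theorem shows that no further capacities can be allowed in (A) and,
under partial monitoring, no further supports in (B). It plays no part in the
proof of the first.

\begin{theorem}\label{th:sharp}
\leavevmode
\begin{enumerate}[\upshape(a)]
\item On every SP network with a throttled edge, there is a game with two
identifiable states and admissible costs in which strong learning fails, under
either monitoring and for every distribution of $D$.
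\item Let $\gamma\in(0,\infty]$, let $D$ take values in $[0,\gamma)$, and
suppose that $\supp(D)\setminus\{0\}$ is nonempty and not an interval. Then
there is a game with two identifiable states and admissible costs, on two
parallel edges of total capacity $\gamma$, in which weak learning fails under
partial monitoring. If $\gamma=\infty$, both capacities can be taken infinite.
\end{enumerate}
\end{theorem}

\subsection{Learning failure}

In the following examples monitoring is partial, the two states are equally
likely, and the hypotheses of (B) hold.

\begin{example}[Throttled edge]
We put a bottleneck in front of Example~9 of \citet{MST22}. An edge of capacity
$1$ and cost $1/(1-x)$ is followed by two parallel edges $e_1,e_2$ of infinite
capacity. Edge $e_1$ costs $x$, and $e_2$ costs $x$ in one state and $x+2$ in
the other. Let $D$ be uniform on $[0,1)$, so that it has full support. The
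expected cost of $e_2$ is at least $1$, so $e_2$ is never used and nothing is
learned. If the first state were known to hold, $e_2$ would carry half of the
demand. Both forms of learning fail.
\end{example}

\begin{example}[Gap in the demand]\label{ex:gap}
Take two parallel edges of infinite capacity with
\[
c_1(x,\theta_\pm)=x,\qquad c_2(x,\theta_\pm)=x+1\pm\tfrac12(1-x)^+,
\]
and let $\supp(D)=[0,1]\cup[3,\infty)$. Under the prior the load on $e_2$ is
$(d-1)^+/2$. On the support it is either $0$ or at least $1$, so nothing is
learned. If $\theta_-$ were known to hold, $e_2$ would be used whenever
$d>1/2$. Weak learning fails.
\end{example}

\section{Proofs}\label{se:proofs}

We begin by reducing an SP network to a single edge with cost function
$\lambda$.

\begin{lemma}\label{le:reduction}
An SP network with admissible costs has an equilibrium for each
$d\in[0,\gamma)$. The cost $\lambda(d)$ of a cheapest path is an admissible
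function on $[0,\gamma)$, and each load $x_e(d)$ is continuous and
nondecreasing. The range of $x_e$ is $[0,\gamma_e)$ if $e$ is unthrottled, and
$\sup x_e<\gamma_e$ otherwise.
\end{lemma}

\begin{proof}
For a single edge, $x_e(d)=d$ and $\lambda=c_e$. Suppose that the lemma holds
for $\net_1$ and $\net_2$, with capacities $\kappa_i$, cheapest costs
$\lambda_i$, and loads $\hat x_e$. We send an amount $f_i(d)$ through $\net_i$
and route it there in equilibrium, so that $x_e=\hat x_e\circ f_i$ for $e$ in
$\net_i$.

\emph{Series.} Here $\gamma=\min\{\kappa_1,\kappa_2\}$. Take $f_i(d)=d$ and,
for $d>0$, give the concatenation of paths $r_1$ and $r_2$ the mass
$y_{r_1}y_{r_2}/d$. A path is cheapest exactly when both of its parts are. So
this flow is an equilibrium, and $\lambda=\lambda_1+\lambda_2$, which is
admissible on $[0,\gamma)$. If $\kappa_i=\gamma$, then $x_e=\hat x_e$. If
$\kappa_i>\gamma$, then $e$ is throttled and
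$x_e\le\hat x_e(\gamma)<\gamma_e$.

\emph{Parallel.} Here $\gamma=\kappa_1+\kappa_2$. The amount that $\net_i$
carries at cost level $s$ is
\[
g_i(s)=\lambda_i^{-1}\bigl(\max\{s,\lambda_i(0)\}\bigr),
\qquad s\ge s_0:=\min\{\lambda_1(0),\lambda_2(0)\}.
\]
Each $g_i$ is a continuous nondecreasing map of $[s_0,\infty)$ onto
$[0,\kappa_i)$, and at least one is strictly increasing. Hence $g_1+g_2$ has an
admissible inverse on $[0,\gamma)$. Set
\[
\lambda=(g_1+g_2)^{-1},\qquad f_i=g_i\circ\lambda .
\]
Then $f_1(d)+f_2(d)=d$, and a cheapest path of $\net_i$ costs
$\max\{\lambda(d),\lambda_i(0)\}$. This equals $\lambda(d)$ for at least one
$i$, and for every $i$ with $f_i(d)>0$. So the flow is an equilibrium with
cheapest cost $\lambda(d)$. Since $f_i$ is continuous, nondecreasing, and onto
$[0,\kappa_i)$, the load $x_e$ is continuous and nondecreasing and has the same
range as $\hat x_e$.
\end{proof}

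\begin{proof}[Proof of Theorem~\ref{th:learning}]
Almost surely, every open interval with rational endpoints that meets
$\supp(D)$ contains $D^t$ for infinitely many $t$. Fix such an outcome, and
apply Lemma~\ref{le:reduction} to the loads $x_e(d)=x^*_e(d,\mu^\infty)$. Let
\[
Z_e=\{z\in[0,\gamma_e): c_e(z,\theta)=c_e(z,\Theta)\text{ for all }\theta\in S\}
\]
be the set of loads at which the cost of $e$ is eventually known. It is closed
in $[0,\gamma_e)$. For every $d\in\supp(D)$,
\begin{equation}\label{eq:known}
x_e(d)\in Z_e\quad\text{if $x_e(d)>0$ or monitoring is full.}
\end{equation}
Indeed, choose periods $t_n\ge\tau$ with $D^{t_n}\to d$, so that
$x_e(D^{t_n})\to x_e(d)$. For large $n$, the cost of $e$ is observed in period
$t_n$ and eliminates no state of $S$. Thus $x_e(D^{t_n})\in Z_e$, and
\eqref{eq:known} follows because $Z_e$ is closed.

(a) If $e$ is unthrottled, then $x_e$ maps $\supp(D)$ onto $[0,\gamma_e)$. By
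\eqref{eq:known}, the closed set $Z_e$ contains $(0,\gamma_e)$, so it equals
$[0,\gamma_e)$. Every state of $S$ therefore agrees with $\Theta$ on all
unthrottled edges, and $S=\{\Theta\}$.

(b) Let $d\in\supp(D)$. By \eqref{eq:known}, $x_e(d)\in Z_e$ for all $e$. At
these loads the expected costs under $\mu^\infty$ are the true costs, so the
equilibrium for $\mu^\infty$ is also one for $\delta_\Theta$. By uniqueness,
$\bx^*(d,\mu^\infty)=\bx^*(d,\delta_\Theta)$.

(c) All loads vanish at $d=0$. So, as in (b), it suffices to show that
$x_e(K)\subseteq Z_e$ for all $e$, where $K=\supp(D)\setminus\{0\}$. If $e$ is
throttled, then $Z_e=[0,\gamma_e)$ by hypothesis. Otherwise $x_e(K)$ is an
interval with supremum $\gamma_e>0$. Its positive points are dense in it and
lie in the closed set $Z_e$, by \eqref{eq:known}. Hence $x_e(K)\subseteq Z_e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
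In both parts we start from fixed admissible costs and split the cost of one
edge into two functions, one for each of two equally likely states
$\theta_\pm$. The average is unchanged, so the equilibrium under the prior is
unchanged too. The two functions will agree at every observed load, which gives
$\mu^t=\mu$ for all $t$ by induction.

(a) Let $e$ be throttled and choose any admissible costs. By
Lemma~\ref{le:reduction}, $z=\sup x_e<\gamma_e$. The functions
\[
c_e(x,\theta_\pm)=c_e(x)\pm\tfrac12\bigl(c_e(x)-c_e(z)\bigr)^+
\]
are admissible and distinct, and they agree on $[0,z]$. So the belief never
changes.

(b) The support contains points $0<a<b$ with no point of the support between
them. Choose capacities $\gamma_1>b$ and $\gamma_2>0$ with sum $\gamma$, both
infinite if $\gamma$ is. Choose admissible costs with $c_2(0)=c_1(a)>0$.
Sending all traffic along $e_1$ is an equilibrium for $d\le a$ but not for
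$d=b$. Thus $x_2(d)=0$ for $d\le a$, and $x_2(d)\ge z:=x_2(b)>0$ for $d\ge b$.
With $\varepsilon=c_2(0)/c_2(z)\in(0,1)$, put
\[
c_2(x,\theta_\pm)=c_2(x)\pm\varepsilon\bigl(c_2(z)-c_2(x)\bigr)^+ .
\]
These functions are admissible and distinct, and they agree on $[z,\gamma_2)$.
So under partial monitoring the belief never changes, and $e_2$ stays unused at
demand $a$. However, $c_2(0,\theta_-)=\varepsilon c_1(a)<c_1(a)$, so $e_2$ is
used at demand $a$ when $\theta_-$ is known.
\end{proof}

\section{Concluding remarks}\label{se:remarks}

\subsection{Heavy traffic}

Part of (B) survives gaps in the support under partial monitoring. Consider an
SP network with admissible costs and no throttled edge. Only finitely many
posteriors are possible, so Lemma~\ref{le:reduction} gives a level
$\bar d<\gamma$ above which every edge is used under each of them. By
\eqref{eq:known} and the argument for Theorem~\ref{th:learning}(b), almost
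surely $\bx^*(d,\mu^\infty)=\bx^*(d,\delta_\Theta)$ for all $d>\bar d$ in
$\supp(D)$. The hypothesis of (B) guarantees that such demands occur.

\subsection{Demands outside the support}\label{suse:outside}

If Definition~\ref{de:learning} required equal loads on all of $[0,\gamma)$,
then (B) would fail even with full monitoring and infinite capacities. To see
this, take the costs of Example~\ref{ex:gap} with $\supp(D)=[3,\infty)$.
Nothing is learned, and $\bx^*(1,\mu)\ne\bx^*(1,\delta_{\theta_-})$.

\section{List of symbols}

\noindent
\begin{tabular}{p{.16\textwidth}p{.78\textwidth}}
$c_e$, $x_e$ & cost function and load of edge $e$\\
$d$, $D^t$ & a demand level; the random demand in period $t$\\
$S$, $\tau$ & states never eliminated; time from which $S^t=S$\\
$\bx^*(d,\nu)$ & equilibrium load for demand $d$ and belief $\nu$\\
$Z_e$ & loads at which all states in $S$ give $e$ the same cost\\
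$\gamma_e$, $\gamma$ & capacities of edge $e$ and of the network\\
$\Theta$, $\states$ & true state; set of states\\
$\lambda(d)$ & cost of a cheapest path in equilibrium\\
$\mu$, $\mu^t$, $\mu^\infty$ & prior, belief in period $t$, and final belief
\end{tabular}

\end{document}
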